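# A short proof of strong convergence of a shrinking method for split monotone variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akutsah, Narain, Abass and Mebawondu gave a strong convergence theorem for a shrinking projection method with self-adaptive step size, in Banach spaces whose smoothness constant satisfies $k\le 1/\sqrt2$. We give a short, elementary proof of the whole theorem, with a weaker condition on the relaxation parameters. The bound on $k$ forces the norms to come from inner products. One descent estimate and one equality case then complete the argument. A two-dimensional example shows that the theorem becomes false if $1/\sqrt2$ is replaced by any larger number.

**Keywords:** Shrinking projection method; split monotone variational inclusion; relatively nonexpansive mapping; smoothness constant.

**2010 MSC:** 47H05, 47H09, 47J25, 46C15.

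## 1. Introduction

A monotone variational inclusion asks for a zero of $F+f$, where $F$ is maximal monotone and $f$ is single-valued. Moudafi [11] coupled two such inclusions through a bounded linear operator $A:E_1\to E_2$, extending the split feasibility problem of Censor and Elfving [6]. With a fixed point constraint in each space, the solution set becomes

$$\Gamma=\{x\in \operatorname{Fix}(T)\cap(F+f)^{-1}(0):\ Ax\in \operatorname{Fix}(S)\cap(G+g)^{-1}(0)\}.$$

Akutsah et al. [1] approached this problem with a shrinking projection method of the type introduced by Takahashi, Takeuchi and Kubota [12]. Their step size, like that of López et al. [10], does not involve $\|A\|$. Their main result is the following. The terminology is recalled in Section 2, and we omit a set $Q$ that is named in their statement but never used.

**Theorem 1.1** ([1, Theorem 3.3]). *Let $E_1,E_2$ be 2-uniformly convex, uniformly smooth real Banach spaces with duality mappings $J_1,J_2$ and smoothness constant $0<k\le1/\sqrt2$. Assume that:*

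* *(H1) $A:E_1\to E_2$ is bounded and linear, and $T:E_1\to E_1$, $S:E_2\to E_2$ are relatively nonexpansive;*
* *(H2) $F:E_1\to2^{E_1^*}$, $G:E_2\to2^{E_2^*}$ are maximal monotone, $f:E_1\to E_1^*$ is $\lambda$-ism and $g:E_2\to E_2^*$ is $\mu$-ism, where $\lambda,\mu>0$;*
* *(H3) $\Gamma\ne\emptyset$, and $0<d\le\rho_n\le e<1$ for all $n$.*

*Let $\{\beta_n\}\subset(0,1)$ satisfy $\liminf\beta_n(1-\beta_n)>0$, and put*

$$U=(J_1+\lambda F)^{-1}(J_1-\lambda f),\qquad V=(J_2+\mu G)^{-1}(J_2-\mu g).$$

*Starting from $x_1\in C_1=E_1$, define*

$$\begin{cases}
r_n=Ax_n-SVAx_n,\\
w_n=J_1^{-1}(J_1x_n-\gamma_nA^*J_2r_n),\\
u_n=J_1^{-1}\big((1-\beta_n)J_1w_n+\beta_nJ_1TUw_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_1,
\end{cases}\tag{1.1}$$

*where $\gamma_n=\rho_n\|r_n\|^2/\|A^*J_2r_n\|^2$ if $r_n\neq0$, and $\gamma_n\ge0$ is arbitrary otherwise. Then $x_n\to\Pi_\Gamma x_1$ in norm.*

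We know of no proof of this theorem other than the one in [1]. The closest earlier results concern Hilbert spaces. Bauschke, Chen and Wang [3] showed by a Cauchy sequence argument that bounded shrinking iterates converge in norm, so that demiclosedness is unnecessary. Cui and Wang [8] and Cegielski [5] analysed the self-adaptive step.

**Remark 1.2.** In Hilbert spaces, one could approach Theorem 1.1 by combining [3, Theorem 1.3] with the calculus of strongly quasi-nonexpansive operators in [5, Theorem 8 and Corollary 10]. That route carries a quantitative estimate and a closedness property through each relaxation and composition in (1.1). The products $TU$ and $SV$ need a further argument, since $T$ and $S$ need not be strongly quasi-nonexpansive.

**Question.** How much of this is needed to prove Theorem 1.1, and is the restriction on $k$ essential?

Building on [3] and [5], we give an answer with the following features.

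1. Only the step $x_n\mapsto w_n$ needs a descent estimate. The step $w_n\mapsto u_n$ needs just the triangle inequality, and one equality case handles both $TU$ and $SV$.
2. The proof uses no weak compactness, demiclosedness principle, modulus of convexity or composition theorem. It quotes only the projection theorem and Minty's theorem, which are already needed to define (1.1).
3. The condition on $\{\beta_n\}$ is weakened to $\beta_n\in[0,1]$ and $\limsup\beta_n>0$.
4. We deduce from $k\le1/\sqrt2$ that $E_1$ and $E_2$ are Hilbert spaces, so no case of Theorem 1.1 is lost. Chidume [7] pointed out this effect of the bound for $\ell_p$ spaces, in connection with another paper. Example 3.5 shows that the bound cannot be raised.

## 2. Preliminaries

All spaces are real, and $\to$ denotes norm convergence. Let $E$ be a smooth Banach space. Its duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and it is the derivative of $\frac12\|\cdot\|^2$. We write

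$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

and $\Pi_Cx$ for the unique minimizer of $\phi(\cdot,x)$ on $C$. As in [1], following Xu [13], the *smoothness constant* of $E$ is the least $k$ such that

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2k^2\|y\|^2\qquad(x,y\in E).\tag{2.1}$$

**Definition 2.1.** A mapping $T:E\to E$ with $\operatorname{Fix}(T)\neq\emptyset$ is *relatively nonexpansive* if

* $\phi(p,Tx)\le\phi(p,x)$ for all $x\in E$ and $p\in\operatorname{Fix}(T)$;
* $Tz=z$ whenever $z_n$ converges weakly to $z$ and $z_n-Tz_n\to0$.

We shall use the second condition only when $z_n\to z$ in norm.

**Definition 2.2.** A mapping $f:E\to E^*$ is *$\lambda$-inverse strongly monotone* ($\lambda$-ism) if

$$\langle J^{-1}(Jx-\lambda fx)-J^{-1}(Jy-\lambda fy),\,fx-fy\rangle\ge0\qquad(x,y\in E).$$

In a Hilbert space this is the usual condition $\langle x-y,fx-fy\rangle\ge\lambda\|fx-fy\|^2$. (In [1, Definition 2.5], $Jy$ is misprinted as $Jx$. In a Hilbert space the printed condition makes $f$ constant, so that reading is covered as well.)

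**Lemma 2.3** (see [4]). *Let $H$ be a Hilbert space.*

*(i) (Projection theorem.) If $C\subseteq H$ is nonempty, closed and convex, each $x\in H$ has a unique nearest point $P_Cx$ in $C$, and*

$$\|v-P_Cx\|^2\le\|v-x\|^2-\|P_Cx-x\|^2\qquad(v\in C).$$

*(ii) (Minty's theorem.) If $F$ is maximal monotone and $\lambda>0$, then $(I+\lambda F)^{-1}$ is single-valued and defined on all of $H$.*

## 3. Main result

The first lemma is a form of the classical parallelogram characterization of inner product spaces [9].

**Lemma 3.1.** *If a smooth Banach space $E$ satisfies (2.1) with $0<k\le1/\sqrt2$, then $(x,y)\mapsto\langle y,Jx\rangle$ is an inner product that induces the norm.*

**Proof.** By (2.1),

$$\|x\pm y\|^2\le\|x\|^2\pm2\langle y,Jx\rangle+\|y\|^2.\tag{3.1}$$

Adding gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to the pair $x+y$, $x-y$ gives the reverse inequality. Hence both inequalities in (3.1) are equalities, and so $\langle y,Jx\rangle$ is symmetric in $x$ and $y$. It is linear in $y$, and it equals $\|x\|^2$ when $y=x$. $\square$

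The second lemma rests on a standard estimate for forward-backward mappings (see [4]). Using an equality case to split a composition is also a familiar device; compare [2, Proposition 2.10].

**Lemma 3.2.** *On a Hilbert space, let $T$ be relatively nonexpansive, $F$ maximal monotone and $f$ $\lambda$-ism. Put $U=(I+\lambda F)^{-1}(I-\lambda f)$ and $Z=\operatorname{Fix}(T)\cap(F+f)^{-1}(0)$, and let $p\in Z$. Then:*

*(i) $\|TUy-p\|\le\|Uy-p\|\le\|y-p\|$ for every $y$;*

*(ii) if $y_n\to y$ and $TUy_n\to y$, then $y\in Z$.*

**Proof.** The point $Ux$ is characterized by $x-\lambda fx-Ux\in\lambda F(Ux)$. In particular, $\operatorname{Fix}(U)=(F+f)^{-1}(0)$. Given $x$ and $y$, put

$$a=\lambda(fx-fy),\qquad c=Ux-Uy,\qquad b=x-y-a-c.$$

Then $\langle a,b+c\rangle\ge0$ because $f$ is $\lambda$-ism, and $\langle b,c\rangle\ge0$ because $F$ is monotone. Therefore

$$\|x-y\|^2=\|a+b+c\|^2\ge\|a\|^2+\|b\|^2+\|Ux-Uy\|^2.$$

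Thus $U$ is nonexpansive, and

$$\|Ux-Uy\|=\|x-y\|\ \Longrightarrow\ a=b=0\ \Longrightarrow\ Ux-Uy=x-y.\tag{3.2}$$

Since $Up=Tp=p$, (i) follows.

For (ii), apply (i) to $y_n$ and let $n\to\infty$. This gives $\|Uy-p\|=\|y-p\|$, so $Uy=y$ by (3.2). Now $Uy_n\to y$ and $T(Uy_n)\to y$, so $Ty=y$ by Definition 2.1. $\square$

The next theorem contains Theorem 1.1.

**Theorem 3.3.** *Let $E_1,E_2$ be smooth real Banach spaces satisfying (2.1) with $0<k\le1/\sqrt2$. Assume (H1)–(H3), and let $\{\beta_n\}\subset[0,1]$ satisfy $\limsup\beta_n>0$. Then the iteration (1.1), with the step sizes of Theorem 1.1, is well defined, and $x_n\to\Pi_\Gamma x_1$.*

**Proof.** By Lemma 3.1, each $E_i$ is a Hilbert space and $J_i$ is its Riesz isomorphism. Identify $E_i^*$ with $E_i$ through $J_i$. Then $\phi(x,y)=\|x-y\|^2$, $\Pi_C=P_C$, and

$$w_n=x_n-\gamma_nA^*r_n,\qquad u_n=(1-\beta_n)w_n+\beta_nTUw_n.$$

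**Step 1: The iteration is well defined, and $\Gamma\subseteq C_n$ for all $n$.**

Suppose that $C_n$ is closed and convex, contains $\Gamma$, and satisfies $x_n=P_{C_n}x_1$. This holds for $n=1$. Let $p\in\Gamma$. Lemma 3.2(i), applied to $SV$, gives $\|A(x_n-p)-r_n\|\le\|A(x_n-p)\|$, that is,

$$\|r_n\|^2\le2\langle x_n-p,A^*r_n\rangle.\tag{3.3}$$

Hence $A^*r_n\ne0$ whenever $r_n\neq0$, so $\gamma_n$ is defined. Whether or not $r_n=0$, we have $\gamma_n\|A^*r_n\|^2=\rho_n\|r_n\|^2$. With $t_n=\gamma_n\|r_n\|^2\ge0$, this yields

$$\|w_n-x_n\|^2=\rho_nt_n,\qquad d\,\|r_n\|^2\le\|A\|^2t_n.\tag{3.4}$$

The triangle inequality and Lemma 3.2(i) give $\|u_n-p\|\le\|w_n-p\|$. Expanding $\|w_n-p\|^2$ and using (3.3), we obtain

$$\begin{aligned}
\|u_n-p\|^2&\le\|x_n-p\|^2-2\gamma_n\langle x_n-p,A^*r_n\rangle+\rho_nt_n\\
&\le\|x_n-p\|^2-(1-e)t_n.
\end{aligned}\tag{3.5}$$

Thus $\Gamma\subseteq C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $v$, so $C_{n+1}$ is closed and convex, and $x_{n+1}$ exists.

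**Step 2: The sequences $\{x_n\}$ and $\{u_n\}$ have a common limit.**

By Lemma 2.3(i),

$$\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2\qquad(v\in C_n).\tag{3.6}$$

Taking $v\in\Gamma$ shows that $\|x_n-x_1\|$ is bounded. Taking $v=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Let $\bar x=\lim x_n$. Since $x_{n+1}\in C_{n+1}$, we have $\|x_{n+1}-u_n\|\le\|x_{n+1}-x_n\|\to0$. So $u_n\to\bar x$.

**Step 3: The limit is $\Pi_\Gamma x_1$.**

By Step 2 and (3.5), $t_n\to0$. Then (3.4) gives $w_n\to\bar x$ and $r_n\to0$. In particular,

$$Ax_n\to A\bar x,\qquad SVAx_n=Ax_n-r_n\to A\bar x.$$

Along a subsequence on which $\beta_n$ is bounded away from zero, we also have

$$w_n\to\bar x,\qquad TUw_n=w_n+\beta_n^{-1}(u_n-w_n)\to\bar x.$$

Lemma 3.2(ii), applied once in each space, shows that $\bar x\in\Gamma$. Finally, letting $n\to\infty$ in (3.6) gives

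$$\|\bar x-x_1\|^2+\|v-\bar x\|^2\le\|v-x_1\|^2\qquad(v\in\Gamma).$$

Hence $\bar x$ is the unique point of $\Gamma$ nearest to $x_1$. $\square$

**Remark 3.4.** The estimate for $w_n$ in Step 1 is the known one for the self-adaptive step; see [8] and [5, Theorem 8]. Step 2 is the Cauchy argument of [3, Lemma 1.2], a version of which also appears in [1]. The saving lies in identifying the limit. Once $t_n\to0$, both residuals can be read off from the iteration, and (3.2) is applied only at the limit points.

We now show that the passage to Hilbert spaces reflects a real limitation of the method (1.1).

**Example 3.5.** *For every $\kappa>1/\sqrt2$, Theorem 1.1 becomes false if $k\le1/\sqrt2$ is replaced by $k\le\kappa$.*

Put $\eta=\kappa^2-\frac12>0$, and let $|\cdot|_p$ denote the $\ell_p$ norm. Take $E_1=E_2=\mathbb R^2$ with

$$\|z\|^2=|z|_2^2+\eta|z|_4^2,\qquad\text{so that}\qquad Jz=z+\eta|z|_4^{-2}(z_1^3,z_2^3)\quad(z\ne0).$$

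At $z\neq0$, the second derivative of the convex function $|\cdot|_4^2$ in the direction $h$ is

$$6|z|_4^{-2}\sum_i z_i^2h_i^2-4|z|_4^{-6}\Big(\sum_i z_i^3h_i\Big)^2.$$

By convexity and the Cauchy–Schwarz inequality, it lies in $[0,6|h|_4^2]$. Taylor's formula and $|h|_4\le|h|_2\le\|h\|$ therefore give

$$\frac{\|h\|^2}{1+\eta}\le\|z+h\|^2-\|z\|^2-2\langle h,Jz\rangle\le(1+2\eta)\|h\|^2=2\kappa^2\|h\|^2,$$

where segments through the origin are covered by continuity. So the smoothness constant is at most $\kappa$. Adding these bounds for $h$ and $-h$ shows that the space is 2-uniformly convex and uniformly smooth.

Let $x_1=(2,1)$ and $h=(1,-2)$. Then

$$\langle h,Jx_1\rangle=\frac{6\eta}{\sqrt{17}}>0,\qquad\langle x_1,Jh\rangle=-\frac{6\eta}{\sqrt{17}}<0.$$

By the first inequality, $\|x_1-\tau h\|<\|x_1\|$ for some $\tau>0$. The linear mapping

$$Sz=\frac{\langle z,Jx_1\rangle}{\|x_1\|^2}\,(x_1-\tau h)$$

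has norm less than $1$, so it is relatively nonexpansive with $\operatorname{Fix}(S)=\{0\}$.

Take $A=T=I$, and let $F,G,f,g$ be zero. Then $U=V=I$, $\Gamma=\{0\}$, $r_1=\tau h$, $\gamma_1=\rho_1$ and $u_1=w_1$. Consequently,

$$\|x_1\|\,\|u_1\|\ge\langle x_1,Ju_1\rangle=\|x_1\|^2-\rho_1\tau\langle x_1,Jh\rangle>\|x_1\|^2.$$

Thus $\phi(0,u_1)>\phi(0,x_1)$, which means that $0\notin C_2$. Every later iterate that is defined lies in the closed set $C_2$. The iteration therefore cannot converge to $\Pi_\Gamma x_1=0$.

## 4. Applications

We recover the application to split convex minimization given in [1]. Let $E_1,E_2$ be as in Theorem 3.3, and hence Hilbert spaces. Let $M:E_1\to\mathbb R$ and $N:E_2\to\mathbb R$ be convex and differentiable, with gradients that are $1/\lambda$-Lipschitz and $1/\mu$-Lipschitz respectively. Let $\Phi$ on $E_1$ and $\Psi$ on $E_2$ be proper, convex and lower semicontinuous.

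**Corollary 4.1.** *Assume (H1), let $\{\rho_n\}$ and $\{\beta_n\}$ be as in Theorem 3.3, and suppose that*

$$\Theta=\{x\in\operatorname{Fix}(T)\cap\operatorname{argmin}(M+\Phi):\ Ax\in\operatorname{Fix}(S)\cap\operatorname{argmin}(N+\Psi)\}$$

*is nonempty. Then the iteration (1.1) with $F=\partial\Phi$, $G=\partial\Psi$, $f=\nabla M$ and $g=\nabla N$ converges in norm to $\Pi_\Theta x_1$.*

**Proof.** We use three standard facts from [4]: $\partial\Phi$ is maximal monotone; $\nabla M$ is $\lambda$-ism (the Baillon–Haddad theorem); and the zeros of $\partial\Phi+\nabla M$ are exactly the minimizers of $M+\Phi$. The same holds for $\Psi$, $N$ and $\mu$. Hence (H2) holds and $\Gamma=\Theta$, so Theorem 3.3 applies. $\square$

## References

[1] F. Akutsah, O. K. Narain, H. A. Abass and A. A. Mebawondu, *Shrinking approximation method for solution of split monotone variational inclusion and fixed point problems in Banach spaces*, Int. J. Nonlinear Anal. Appl. (2021), doi:10.22075/ijnaa.2021.22634.2393.

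[2] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. 38 (1996) 367–426.

[3] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639 (2012).

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] A. Cegielski, *Landweber-type operator and its properties*, arXiv:1411.1904 (2014).

[6] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms 8 (1994) 221–239.

[7] C. E. Chidume, *Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces"*, J. Inequal. Appl. 2021 (2021), Article 47.

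[8] H. Cui and F. Wang, *Iterative methods for the split common fixed-point problem in Hilbert spaces*, arXiv:1410.6875 (2014).

[9] P. Jordan and J. von Neumann, *On inner products in linear, metric spaces*, Ann. of Math. 36 (1935) 719–723.

[10] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems 28 (2012) 085004.

[11] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl. 150 (2011) 275–283.

[12] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008) 276–286.

[13] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal. 16 (1991) 1127–1138.
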